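# Shuffled Replay Buffers Lose Information: Lower Bounds for Q-learning in Linear MDPs without the Time Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay is usually understood as making a trajectory look independent by forgetting its order. The Q-Rex algorithm of Agarwal et al. (2021) instead replays transitions in exact reverse order, and needs a number of samples nearly linear in the coverage parameter $\kappa$. We show that no method which forgets the order can inherit this guarantee.

Let $H$ be the effective horizon, $\tau\ge H$ the mixing time and $\epsilon$ the accuracy. If the unknown behaviour policy has a small hidden memory, every learner that sees only the multiset of transitions needs $\Omega(\kappa^{3/2}\tau^{1/2}H^{3/2}/\epsilon)$ samples, even on two-state linear MDPs. Fitted Q-iteration matches this bound in all four parameters over an explicit range, up to logarithms. We also determine how much of the order must be kept. If the trajectory is cut into $K$ consecutive pieces that are shuffled separately, and $H,\tau,\epsilon$ are fixed, the exponent of $\kappa$ is $1+\Theta(1/K)$. Nearly linear sample complexity therefore requires $\Theta(\log\kappa/\log\log\kappa)$ pieces.

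## 1 Introduction

Q-learning is commonly run on a replay buffer, from which stored transitions are drawn uniformly or by priority (Lin, 1992; Mnih et al., 2015). Analyses often idealize these draws as independent samples from a stationary distribution (Fan et al., 2020).

Agarwal et al. (2021) avoid this idealization. Their algorithm Q-Rex combines a target network with reverse experience replay (RER). On MDPs with zero inherent Bellman error under linear approximation (ZIBEL), it learns $Q^*$ from one mixing trajectory. Its sample complexity depends on the features only through a coverage parameter $\kappa$ and an entropy integral.

The proof uses a supermartingale that exists because the replay runs backwards. This leaves open whether the order is only a device of the proof. One might hope to obtain the same theorem for uniform replay, or at least for least squares on the whole buffer.

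In this paper we show that this is impossible for information-theoretic reasons. A behaviour policy may sample an action more often because the action is good, or because its recent outcomes were lucky. The ordered trajectory separates these explanations. We construct mixtures of them whose success and failure counts have exactly the same law, after a Poisson approximation. Each coordinate then carries a small bias that no estimator can remove, and linear function approximation amplifies it by $\sqrt\kappa$.

A shuffled trajectory is thus polynomially less informative than the ordered trajectory, and also than an independent sample of the same size. To our knowledge, this is the first such separation for linear MDPs with full coverage and fast mixing. Table 1 summarizes the results.

| Paper | Data | Sample complexity |
|---|---|---|
| Agarwal et al. (2021), Theorem 1 | ordered | $\tilde O(\kappa H^5/\epsilon^2+\kappa\tau H)$ |
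| This work, Theorem 1 | shuffled | $\Omega(\kappa^{3/2}\tau^{1/2}H^{3/2}/\epsilon)$ |
| This work, Theorem 2 | shuffled | $\tilde O(\kappa^{3/2}\tau^{1/2}H^{3/2}/\epsilon+\kappa\tau+\kappa DH^2+\kappa H^4/\epsilon^2)$ |
| This work, Theorem 3 | $K$ shuffled pieces | $\Omega(\kappa^{1+1/(2K+2)})$ |
| This work, Theorem 4 | $K$ shuffled pieces | $\tilde O(\kappa^{1+O(1/K)})$ |

*Table 1. $D$ is the smaller of the dimension and the number of states. The last two rows fix $H,\tau,\epsilon$. Parameter ranges are given in Section 4.*

**Organization.** Related work follows. Section 2 defines the problem and Section 3 describes the hard instances and two algorithms. Section 4 states the results and Section 5 outlines the analysis. Complete proofs are in the appendix.

### 1.1 Related Works

**Experience Replay and Reverse Experience Replay.** Nagaraj et al. (2020) prove lower bounds for least squares with ordered Markovian data and show that constant-step SGD can be suboptimal. Kowshik et al. (2021) introduce the martingale analysis of RER that underlies Q-Rex and our Theorem 4. Jiang et al. (2024) study RER with larger step sizes, and Nakul et al. (2026) replay a buffer at several time scales. None of these works rules out a whole class of replay methods.

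**Regression with Adaptively Collected Data.** Adaptive sampling biases sample means (Nie et al., 2018; Shin et al., 2019). Online debiasing corrects this using the order of the data (Deshpande et al., 2018).

The closest lower bounds are those of Khamaru et al. (2021), Lattimore (2023) and Lin et al. (2023). They show that adaptivity can cost a factor of the dimension relative to the realized design. These bounds hold even for ordered data, so they cannot separate ordered from shuffled samples. On our instances the ordered problem is easy.

**What the Order Reveals.** Transition counts are sufficient for a fully observed Markov chain (Whittle, 1955). The confusion between contagion and heterogeneity in count data goes back to Feller (1943) and Bates and Neyman (1952), and is the idea behind our construction.

Tkachuk et al. (2024) show that trajectories help when Bellman completeness fails, a setting where independent transitions are also insufficient. The preprint *Two Histograms Can Match a Full Adaptive Log* (2026) compares pooled and ordered records for binary classes of finite VC dimension. In our problem no constant number of consecutive histograms is enough.

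Building two priors from polynomial duality is a standard technique in functional estimation (Lepski et al., 1999; Wu and Yang, 2016).

## 2 Problem Setting

**Markov Decision Process.** We consider an MDP $(\mathcal S,\mathcal A,\gamma,P,R)$ with deterministic rewards in $[0,1]$. We take $\gamma\in[3/4,1)$ and write $H=1/(1-\gamma)$. The features $\phi(s,a)\in\mathbb R^d$ are known and have range $\Phi$. Put
$$\|w\|_\phi=\max_{x\in\Phi}|\langle x,w\rangle|,\qquad V_w(s)=\max_a\langle\phi(s,a),w\rangle .$$
The MDP is *linear* if $R(s,a)$ and $P(\cdot|s,a)$ are linear in $\phi(s,a)$.

**Behaviour Policy.** The data come from an unknown time-homogeneous policy with a hidden memory $\mathsf{mem}_t$. The memory does not affect rewards or state transitions. The process $(s_t,\mathsf{mem}_t,a_t)$ is a stationary Markov chain. We write $\phi_t=\phi(s_t,a_t)$.

**Shuffled Replay.** Cut the $n$ transitions $(s_t,a_t,r_t,s_{t+1})$ into $K$ consecutive *shards* of length $n_0=n/K$.

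**Definition 1.** A *$K$-shard learner* receives the multiset of transitions in each shard, together with the order of the shards. It may use unlimited computation and randomness. It outputs either $\hat Q$ or a stationary policy $\hat\pi$. Its *error* is $\|\hat Q-Q^*\|_\infty$ or $\|V^{\hat\pi}-V^*\|_\infty$, respectively.

The case $K=1$ includes fitted Q-iteration and plug-in methods. It also includes Q-learning with uniform or TD-error-prioritized replay of the collected buffer. The case $K=n$ is the ordered trajectory.

### 2.1 Assumptions

**Assumption 1.** We have $\|\phi(s,a)\|_2\le1$ and $|\Phi|\le\kappa^2$. For every $w$ there is a vector $\mathcal Tw$ with $\langle\phi(s,a),\mathcal Tw\rangle=R(s,a)+\gamma PV_w(s,a)$ for all $(s,a)$.

**Assumption 2.** From every starting configuration, the law of the chain after $t$ steps is within $3e^{-t/\tau}$ of stationarity in total variation. Here $\tau\ge1$.

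**Assumption 3.** $\Sigma:=\mathbb E\,\phi_t\phi_t^\top\succeq I/\kappa$.

Let $\mathcal C(\kappa,\tau,\gamma)$ be the class of these instances. Taking traces gives $d\le\kappa$. The map $\mathcal T$ is a $\gamma$-contraction in $\|\cdot\|_\phi$. Its fixed point $w^*$ represents $Q^*$ and satisfies $\|w^*\|_\phi\le H$ (Agarwal et al., 2021, Lemma 4).

Let $n_K^*$ be the least number such that, for every multiple $n\ge n_K^*$ of $K$, some $K$-shard learner estimates $Q^*$ within $\epsilon$ with probability $3/4$ throughout the class. The letters $c,C$ denote positive universal constants.

**Remark 1.** Appending the memory to the state gives a ZIBEL MDP with a Markov behaviour policy and the same features and $Q^*$. This is the model of Agarwal et al. Since Q-Rex reads states only through their features, their Theorem 1 gives the first row of Table 1. In that model, our lower bounds apply to every learner that uses this same interface and forgets the order within shards.

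**Remark 2.** Some hidden information is needed. For a Markov policy on a fully observed finite state space, all paths with the same start and the same transitions are equally likely. Given the start, a learner can therefore resample a valid order (Whittle, 1955).

## 3 Our Construction and Algorithms

**The MDP.** Fix an even integer $m$, a number $p\in[1/H,1/4]$ and parameters $\theta_1,\dots,\theta_m$. Set
$$v_i=\frac1m+\frac{(-1)^i}{\sqrt m},\qquad \psi=\sum_{i=1}^m v_i\theta_i .$$
The states are $0$ and $1$, and moving to state $1$ is called a *success*. The features are $\phi=\frac12(1,f)$, with $f\in\mathbb R^{m+1}$ as follows.

| Action | $f$ | Success probability | Reward |
|---|---|---|---|
| idle, or stay in state $0$ | $0$ | $0$ | $0$ |
| stay in state $1$ | $e_{m+1}$ | $1$ | $1$ |
| arm $i\le m$ | $e_i$ | $p(1+\theta_i)$ | $0$ |
| test | $\sum_i v_ie_i$ | $p(1+\psi)$ | $0$ |

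The reward is $f_{m+1}$ and the success probability is $p\sum_{i\le m}(1+\theta_i)f_i+f_{m+1}$. So this is a linear MDP whenever $|\theta_i|,|\psi|\le1/2$. Acting well requires the sign of $\psi$.

**The behaviour policy.** A *rest step* plays idle in state $0$ with empty memory. After each rest step, with a small probability $\rho$, the policy starts a *burst* on a random arm $i$.

A burst is a sequence of *rounds*, each consisting of the actions (arm $i$, stay, idle). Its length depends on the outcomes seen during it, and it is followed by a rest step. The action test is never played.

**Fitted Q-iteration.** Starting from $w=0$, repeat the following update $\lceil2H\log(2H/\epsilon)\rceil$ times:
$$w\leftarrow\hat\Sigma^{-1}\frac1n\sum_t\phi_t\big(r_t+\gamma V_w(s_{t+1})\big),\qquad \hat\Sigma=\frac1n\sum_t\phi_t\phi_t^\top .$$

**Reverse shard replay.** Let $A$ be the inverse empirical covariance of the first shard. Put $T=\lceil H\log(2H/\epsilon)\rceil$ and $J=\lfloor(K-1)/T\rfloor$. Start with the target $\bar w=0$ and repeat the following $T$ times.

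1. Take the next $J$ shards and set $w=0$.
2. For each of these shards, from the latest to the earliest, set
$$w\leftarrow w+\frac{A}{n_0}\sum_{t\in\text{shard}}\phi_t\big(r_t+\gamma V_{\bar w}(s_{t+1})-\langle\phi_t,w\rangle\big).$$
3. Set $\bar w=w$.

The output is $\bar w$.

## 4 Main Results

**Theorem 1 (Shuffled Buffer).** Let $\tau\ge25$, $\kappa\ge CH$ and $n\ge\kappa\tau$. For every $1$-shard learner there is an instance in $\mathcal C(\kappa,\tau,\gamma)$ on which, with probability at least $2/5$, its error is at least
$$cH\min\left\{1,\ \frac{\kappa^{3/2}\sqrt{\tau\min(\tau,H)}}{n}\right\}.$$
The instance is a two-state linear MDP, and its behaviour policy has $O(\log(\kappa\tau))$ bits of memory.

For the upper bounds, let $\epsilon\in(0,1]$, $\iota=\log(n\kappa H/\epsilon)$ and $D=\min(d,|\mathcal S|)$.

**Theorem 2 (Matching Upper Bound).** On every instance in $\mathcal C(\kappa,\tau,\gamma)$, fitted Q-iteration has error at most $\epsilon$ with probability $0.9$ whenever
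$$n\ge C\iota^2\left(\frac{\kappa^{3/2}\tau^{1/2}H^{3/2}}{\epsilon}+\kappa\tau+\kappa DH^2+\frac{\kappa H^4}{\epsilon^2}\right).$$

**Remarks:**

1. Suppose $\kappa\ge CH$, $\epsilon\le c$ and
$$\max\{25,\ H,\ \kappa H\epsilon^2,\ H^5/(\kappa\epsilon^2)\}\le\tau\le c\kappa H^3/\epsilon^2 .$$
Then the first term dominates, and the two theorems give
$$n_1^*=\tilde\Theta\big(\kappa^{3/2}\tau^{1/2}H^{3/2}/\epsilon\big).$$
2. Fix $\gamma$, $\tau\ge25$ and a small $\epsilon$. On two-state linear MDPs, the shuffled problem has complexity $\tilde\Theta(\kappa^{3/2})$, whereas Q-Rex uses $\tilde O(\kappa)$ samples.

The obstruction persists when coarse time information is kept.

**Theorem 3 (Several Shards).** Let $\tau\ge25$, and let $n$ be a multiple of $K$ with
$$K\kappa\le n\le cK\kappa^{1+1/(2K+2)}.$$
For every $K$-shard learner there is a two-state linear instance in $\mathcal C(\kappa,\tau,\gamma)$ on which its error is at least $1/50$ with probability at least $2/5$.

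**Theorem 4 (Reverse Shard Replay).** Suppose $J\ge1$. On every instance in $\mathcal C(\kappa,\tau,\gamma)$, reverse shard replay has error at most $\epsilon$ with probability $0.9$ whenever
$$n\ge C\iota^2K\kappa\left[\frac{H^4}{\epsilon^2}+\tau\Big(\frac{\kappa H^4}{\epsilon^2}\Big)^{1/J}\right].$$

**Remarks:**

1. Fix $\gamma$, $\tau\ge25$ and $\epsilon<1/50$. For $T<K\le c\log\kappa$, we obtain $n_K^*=\kappa^{1+\Theta(1/K)}$ up to logarithms. To have $n_K^*\le\kappa\operatorname{polylog}\kappa$, it is necessary and sufficient to keep order $\log\kappa/\log\log\kappa$ shards.
2. With $J\asymp\log(\kappa H/\epsilon)$, Theorem 4 recovers the rate of Q-Rex up to logarithms. Its proof also applies to independent transitions, which a learner can divide into shards itself. Hence no procedure can turn a shuffled trajectory into an equally informative independent sample.

## 5 Overview of the Analysis

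The lower bounds have three steps.

(1) Bursts are rare, so we can replace them by a Poisson process. The counts of different arms become independent. Each arm is then described by the generating function $F(x,y)$ of its numbers of successes and failures.

(2) We find a signed measure $\nu$ on pairs (arm parameter, sampling rule) such that $\int F\,d\nu=0$ and $\int\theta\,d\nu>0$. Its positive and negative parts give priors with identical count laws and different mean parameters.

To see why such a measure exists, consider a policy that repeats an arm with a probability depending only on its last outcome. Then
$$F=\exp\Big(\lambda\,\frac{Z_\theta-1}{1-B}\Big).$$
Here $\lambda$ is the burst intensity, $Z_\theta$ generates one outcome, and $B$ generates the outcomes after which the policy continues. The mixed derivative $\partial_\lambda\partial_\theta(F/\lambda)$ equals a derivative of $F/\lambda$ in $B$. In words, correlating the intensity with the parameter has the same effect on the counts as reacting to luck. Integrating this identity gives $\nu$.

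Longer bursts give the dependence on $\tau$. Polynomial extrapolation handles several shards.

(3) The action test adds the $m$ undetectable shifts with weights of size $m^{-1/2}$, which multiplies their effect by $\sqrt m$.

The upper bound for fitted Q-iteration isolates the product of the covariance error and the regression noise. This product has the size found in the lower bound.

## 6 Discussion

The time order used by Q-Rex carries statistical information. Its guarantee survives shuffling within sufficiently many shards and fails with any constant number of them. A sliding buffer whose iterates are updated as data arrive retains timing information, so Theorem 1 does not cover it.

Some gaps remain. We determine the exponent for $K\ge2$ only up to the constant multiplying $1/K$. Outside the range stated after Theorem 2, the bounds for $K=1$ need not match. In particular, for large state spaces and fixed $H,\tau,\epsilon$, they leave a gap between $\kappa^{3/2}$ and $\kappa^2$.

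## A Definitions and Notations

Fix an integer $N\ge1$ with $25N\le\tau$. For a sufficiently small universal constant $c_0$, set
$$\delta=c_0K^{-4},\qquad L=\frac{72n_0}{\kappa N},\qquad m=\text{the largest even integer}\le\frac{\delta\kappa}{1728}.$$

A *rule* for an arm consists of a parameter $\theta\in[-1/2,1/2]$, an intensity $\lambda>0$, and a randomized way of ending a burst based on its outcomes. A rule is *admissible* if:

- $\lambda\in[L/2,2L]$;
- a burst has at least $2N/3$ rounds in expectation;
- a burst is a sequence of *segments*, each of at most $N$ rounds, and continues after each segment with probability at most $2/3$.

Suppose the pulls of the arm in one burst give $j$ successes and $k$ failures. Define
$$g(x,y)=\mathbb E\,x^jy^k,\qquad F=\exp(\lambda(g-1)),\qquad F^{\otimes K}=\prod_{h=1}^KF(x_h,y_h).$$
Thus $F$ generates the total counts from a Poisson$(\lambda)$ number of independent bursts.

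Given admissible rules for all arms, let $\Lambda=\sum_i\lambda_i$. A burst uses arm $i$ with probability $\lambda_i/\Lambda$. Let $\ell$ be its length in steps.

The number of segments is dominated by a geometric variable with second moment $15$, so $\mathbb E\ell^2\le(12N)^2$. Our choices also give $12N\Lambda\le\delta n_0$. We set
$$\rho=\frac{\Lambda}{n_0-\Lambda\,\mathbb E\ell},\qquad\text{so that}\qquad 12N\rho\le2\delta. \tag{1}$$
By the renewal-reward theorem, the stationary probability of a rest step is $1/(1+\rho\,\mathbb E\ell)\ge1-2\delta$. Bursts on arm $i$ start at rate $\lambda_i/n_0$.

## B Coupled Process

**Lemma 1.** Suppose $\Lambda\ge1$. The trajectory can be coupled with $K$ independent lists, each containing a Poisson$(\Lambda)$ number of independent bursts. With probability $1-CK\delta^{1/4}$, every shard consists of rest steps and exactly the bursts in its list.

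*Proof.* The first step is a rest step with probability at least $1-2\delta$. By the Markov property, it suffices to couple one shard that starts with a rest step, in such a way that the next shard does too.

Consider a list of $k$ bursts, and let $M$ be $n_0$ minus their total length. The probability that the shard contains exactly this list and is followed by a rest step is $\mathrm{Bin}(k;M,\rho)$ times the product of the burst probabilities. The Poisson model has $\mathrm{Poi}(k;\Lambda)$ in place of the first factor.

Put $\Lambda'=\rho M$. In the Poisson model, (1) gives $\mathbb E\Lambda'=\Lambda$ and $\operatorname{Var}\Lambda'\le4\delta^2\Lambda$. By Chebyshev's inequality, outside an event of probability $\sqrt\delta+4\delta$,
$$|k-\Lambda|\le\delta^{-1/4}\sqrt\Lambda,\qquad|\Lambda'-\Lambda|\le\sqrt{\delta\Lambda}.$$
For such lists, $M\ge3\Lambda/\delta\ge k$. Writing $a=\Lambda'/\Lambda-1$, we get
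$$\log\frac{\mathrm{Poi}(k;\Lambda')}{\mathrm{Poi}(k;\Lambda)}\ge(k-\Lambda)a-ka^2\ge-3\delta^{1/4}.$$

Next, $\mathrm{Poi}(j;j)$ decreases in $j$, and $\mathrm{Poi}(j;\mu)\ge\mathrm{Poi}(j;j)e^{-(j-\mu)^2/\mu}$. Therefore
$$\frac{\mathrm{Bin}(k;M,\rho)}{\mathrm{Poi}(k;\Lambda')}=\frac{\mathrm{Poi}(M-k;(1-\rho)M)}{\mathrm{Poi}(M;M)}\ge\exp\Big(-\frac{(k-\Lambda')^2}{(1-\rho)M}\Big)\ge e^{-3\sqrt\delta}.$$
The two laws thus have common mass at least $1-C\delta^{1/4}$. ∎

## C Basic Structural Lemmas

**Lemma 2.** If all rules are admissible, $pm\ge2$ and $|\psi|\le1/2$, then the instance belongs to $\mathcal C(\kappa,\tau,\gamma)$.

*Proof.* The MDP is linear, $|\Phi|\le m+3$, and $\sum_iv_i^2\le2$. This gives Assumption 1.

From any configuration, the current burst ends within seven segments with probability at least $1-(2/3)^6>0.9$. A rest step then occurs within $25N$ steps. By (1), the chain remains at rest for the next $25N$ steps with probability at least $0.9$. So it is at rest at time $25N$ with probability at least $0.8$. Doeblin's argument bounds the distance to stationarity by $0.2^{\lfloor t/(25N)\rfloor}\le3e^{-t/\tau}$.

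Each arm has stationary mass at least $(L/2)(2N/3)/n_0=\mu_0$, where $\mu_0:=24/\kappa$. Staying in state $1$ has mass at least $m\mu_0p/2\ge\mu_0$, and idle has mass at least $1/2$. For $x=(x_0,\dots,x_{m+1})$ it follows that
$$4x^\top\Sigma x\ge\tfrac12x_0^2+\mu_0\sum_{i=1}^{m+1}(x_0+x_i)^2 .$$
On the other hand,
$$\|x\|_2^2\le(2m+3)x_0^2+2\sum_{i=1}^{m+1}(x_0+x_i)^2 .$$
Since $(m+1)\mu_0\le1$, we obtain $\|x\|_2^2\le(24/\mu_0)\,x^\top\Sigma x$. This is Assumption 3. ∎

**Lemma 3 (Reduction).** Suppose $L\ge1$ and $pm\ge2$. Let $\nu$ be a nonzero finite signed measure on admissible rules with $|\theta|\le\vartheta$. Write $\|\nu\|$ for its total variation mass, and assume
$$\int F^{\otimes K}d\nu=0,\qquad\int\theta\,d\nu\ge\tfrac12\beta\|\nu\|$$
for some $\beta>0$. Put $\Delta=\min(\sqrt m\,\beta/2,\,1/4)$ and suppose $\Delta\ge40\vartheta$. Then every $K$-shard learner has error at least $\Delta/(50p)$ with probability at least $2/5$ on some instance of Section 3 in $\mathcal C(\kappa,\tau,\gamma)$.

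*Proof.* **Two priors.** Evaluating the generating functions at $1$ shows that $\nu$ has total mass zero. Normalize its positive and negative parts to obtain priors $\Pi_+$ and $\Pi_-$. They give the same joint law of the $K$ Poisson count pairs, and their means of $\theta$ differ by at least $\beta$. After replacing $\Pi_+$ by a mixture of the two, we may assume the difference is exactly $2\Delta/\sqrt m$.

For $\chi\in\{+1,-1\}$, draw the rules independently, using $\Pi_+$ when $(-1)^i=\chi$ and $\Pi_-$ otherwise. Then $|\mathbb E\psi-\chi\Delta|\le\vartheta$ and $\operatorname{Var}\psi\le2\vartheta^2$. Hence
$$|\psi-\chi\Delta|\le\Delta/2 \tag{2}$$
with probability at least $0.99$. Condition each prior on (2). By Lemma 2, all remaining instances belong to the class.

**The data hide $\chi$.** A round on arm $i$ with outcome $o\in\{0,1\}$ contributes the transitions
$$(0,i,0,o),\qquad(o,\text{stay},o,o),\qquad(o,\text{idle},0,0).$$
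Rest steps contribute $(0,\text{idle},0,0)$. On the event of Lemma 1, the multiset of each shard is therefore a fixed function of the arms' counts.

In the unconditioned Poisson model, the law of these counts does not depend on $\chi$. Choose $c_0$ so that the coupling fails with probability at most $0.05$. The two actual data laws are then within $2(0.05+0.01)$ in total variation. Every test for $\chi$ has average error probability at least $0.44$.

**A good learner reveals $\chi$.** Clearly $V^*(1)=H$. A policy with success probability $q$ in state $0$ has value there at most
$$U(q)=\frac{\gamma qH}{1-\gamma+\gamma q},$$
with equality if it stays in state $1$. For $q\le3p/2$, the bounds $1/H\le p$ and $\gamma\ge3/4$ give
$$U'(q)=\frac{\gamma}{(1-\gamma+\gamma q)^2}\ge\frac{0.12}{p^2}.$$

The best success probability in state $0$ is at least $p(1+\Delta/2)$ when $\chi=+1$. It is at most $p(1+\Delta/40)$ when $\chi=-1$. The two ranges of $V^*(0)$ are thus separated by $0.057\Delta/p$. An estimate with error below $\Delta/(50p)$ identifies $\chi$.

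Now consider a policy. Suppose it plays test in state $0$ with probability at most $1/2$ when $\chi=+1$, or with probability above $1/2$ when $\chi=-1$. Its success probability falls short of the best by at least $p(\Delta/2-\vartheta)/2$. It therefore loses at least $0.028\Delta/p$ in value. So a policy with error below $\Delta/(50p)$ also identifies $\chi$. ∎

The upper bounds use two concentration inequalities, proved in Appendix H. For a shard with empirical covariance $\hat\Sigma$, define
$$\Xi=\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2}-I,\qquad M(V)=\frac1{n_0}\sum_t\phi_t\,\xi_t(V),\qquad\xi_t(V)=V(s_{t+1})-PV(s_t,a_t).$$
We write $\|y\|_\Sigma^2=y^\top\Sigma y$.

**Lemma 4.** If $n_0\ge C\iota^2\kappa\tau$, then with probability $0.99$ all shards satisfy
$$\|\Xi\|\le\alpha:=C'\iota\sqrt{\kappa\tau/n_0}\le1/8,$$
where $C'$ is universal.

**Lemma 5.** Let $y$ and $V$ be determined before a shard starts. With probability at least $1-2e^{-u}$, either $\|\Xi\|>1/2$ or
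$$|y^\top M(V)|\le\|y\|_\Sigma\|V\|_\infty\sqrt{3u/n_0}.$$

## D Proof of Theorem 1

Take $K=1$, $p=1/H$ and $N=\lfloor\tau/25\rfloor$. The hypotheses give $L\ge1$, $m\asymp\kappa$, $pm\ge2$ and $m\ge240^2$. Put
$$\sigma=\sqrt{\max(1,pN)},\qquad\theta_0=\frac1{50\sigma}.$$

**Segments.** Let $j$ and $k$ count the successes and failures in the current segment. End the segment when $j+k=N$ or $|j-p(j+k)|>2\sigma$.

Let $\omega$ be its outcome sequence, with law $P_\theta$. With $p'=p/(1-p)$, the likelihood ratio is
$$\mathcal L_\theta(\omega)=\frac{P_\theta(\omega)}{P_0(\omega)}=(1+\theta)^j(1-p'\theta)^k .$$
At the end of a segment, $|j-p(j+k)|\le3\sigma$. Hence
$$|j-p'k|\le4\sigma,\qquad j\le4\sigma^2,\qquad p'^2k\le\sigma^2 .$$
For complex $|\theta|\le\theta_0$, the inequality $|\log(1+a)-a|\le|a|^2$ for $|a|\le1/2$ gives
$$|\log\mathcal L_\theta|\le4\sigma\theta_0+5\sigma^2\theta_0^2=0.082 .$$
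So $|\mathcal L_\theta-1|\le1/10$ on this disc. By Cauchy's estimate,
$$\mathcal L_\theta(\omega)=1+\sum_{l=1}^N(\theta/\theta_0)^lh_l(\omega),\qquad|h_l(\omega)|\le1/10 .$$

By Kolmogorov's inequality, a segment has $N$ rounds with $P_0$-probability at least $3/4$. For real $|\theta|\le\theta_0$, its expected number of rounds is thus at least $0.9\cdot3N/4\ge2N/3$.

**Rules.** For $\zeta$ in the box $\prod_{l=1}^N[-2^{-l},2^{-l}]$, continue after a segment $\omega$ with probability
$$\frac{\frac12+\sum_l\zeta_lh_l(\omega)}{\mathcal L_\theta(\omega)}\in[0,2/3].$$
For $\lambda\in[L,2L]$ and $|\theta|\le\theta_0$, this defines an admissible rule. The policy needs to remember only the arm, the two counts and its position in the round.

Define the polynomials
$$Z_\theta=\sum_\omega P_\theta(\omega)x^jy^k,\qquad Y_l=\sum_\omega P_0(\omega)h_l(\omega)x^jy^k,\qquad B_\zeta=\tfrac12Z_0+\sum_l\zeta_lY_l .$$
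Then $Z_\theta=Z_0+\sum_l(\theta/\theta_0)^lY_l$. The polynomial $B_\zeta$ generates the segments after which the burst continues. It does not depend on $\theta$, because we divided the continuation probability by $\mathcal L_\theta$.

Conditioning on the first segment gives $g=(Z_\theta-B_\zeta)+B_\zeta g$. Consequently, for $x,y\in[0,1]$,
$$F=\exp\Big(\lambda\,\frac{Z_\theta-1}{1-B_\zeta}\Big).$$

**The identity.** Direct differentiation gives
$$\partial_\lambda\partial_\theta\Big(\frac F\lambda\Big)=\frac{(Z_\theta-1)\,\partial_\theta Z_\theta}{(1-B_\zeta)^2}F,\qquad\partial_{\zeta_l}F=\lambda\frac{(Z_\theta-1)Y_l}{(1-B_\zeta)^2}F .$$
Therefore
$$\partial_\lambda\partial_\theta\Big(\frac F\lambda\Big)=\frac1\lambda\sum_{l=1}^N\frac{l\,\theta^{l-1}}{\theta_0^{\,l}}\,\partial_{\zeta_l}F. \tag{3}$$

Let $\vartheta=\theta_0/(4L)$. Integrate (3) over $\lambda\in[L,2L]$ and $\theta\in[-\vartheta,\vartheta]$, and average over uniform $\zeta$ in the box.

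The left side becomes
$$\mathbb E_\zeta\left[\frac{F(2L,\vartheta,\zeta)-F(2L,-\vartheta,\zeta)}{2L}-\frac{F(L,\vartheta,\zeta)-F(L,-\vartheta,\zeta)}{L}\right]=:\int F\,d\nu_1 .$$
Here $\|\nu_1\|=3/L$ and $\int\theta\,d\nu_1=-\vartheta/L$.

On the right side we use
$$\mathbb E_\zeta\,\partial_{\zeta_l}F=2^{l-1}\Big(\mathbb E[F\mid\zeta_l=2^{-l}]-\mathbb E[F\mid\zeta_l=-2^{-l}]\Big).$$
This expresses the right side as $\int F\,d\nu_2$, where $\nu_2$ has zero mass at each fixed $(\lambda,\theta)$. In particular $\int\theta\,d\nu_2=0$. Moreover,
$$\|\nu_2\|\le2\log2\sum_{l\ge1}l\,(2L)^{-l}\le3/L .$$

**Conclusion.** The measure $\nu=\nu_2-\nu_1$ satisfies
$$\int F\,d\nu=0,\qquad\int\theta\,d\nu=\vartheta/L,\qquad\|\nu\|\le6/L .$$
We may therefore take $\beta=\vartheta/3$ in Lemma 3. Its condition $\Delta\ge40\vartheta$ holds because $\vartheta\le1/200$ and $m\ge240^2$. Finally,
$$\sqrt m\,\beta\asymp\frac{\sqrt\kappa}{\sigma L}\asymp\frac{\kappa^{3/2}N}{n\sigma},\qquad\frac N\sigma=\sqrt{N\min(N,H)} .$$
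The error bound $\Delta H/50$ from Lemma 3 is the one claimed. ∎

## E Proof of Theorem 2

Here $n_0=n$. Work on the event of Lemma 4, and let $\hat{\mathcal T}$ be the fitted update. Then
$$\hat{\mathcal T}w-\mathcal Tw=\gamma\hat\Sigma^{-1}M(V_w).$$
We have $\|(I+\Xi)^{-1}-I\|\le2\alpha$, and $\|x\|_{\Sigma^{-1}}\le\sqrt\kappa$ for $x\in\Phi$. So for every $V$,
$$\|\hat\Sigma^{-1}M(V)\|_\phi\le\|\Sigma^{-1}M(V)\|_\phi+2\alpha\sqrt\kappa\,\|M(V)\|_{\Sigma^{-1}} . \tag{4}$$

**Noise at $V^*$.** The following is a stationary form of the total variance argument of Azar et al. (2013). Let $G=V^*(s_t)-PV^*(s_t,a_t)$. Stationarity gives $\mathbb EG=0$, and $V^*\ge\gamma PV^*$ gives $G\ge-1$. Thus $\mathbb E\max(G,0)\le1$. Using stationarity again,
$$\mathbb E\,\xi_t(V^*)^2=\mathbb E\big[V^*(s_t)^2-PV^*(s_t,a_t)^2\big]\le2H\,\mathbb E\max(G,0)\le2H .$$
Orthogonality of martingale increments now gives $\mathbb E\|M(V^*)\|_{\Sigma^{-1}}^2\le2\kappa H/n$.

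Apply Markov's inequality to the second term of (4). Apply Lemma 5 to the first, with $y=\Sigma^{-1}x$ for each $x\in\Phi$. Outside a further event of probability $0.02$,
$$\|\hat\Sigma^{-1}M(V^*)\|_\phi\le CH\sqrt{\frac{\kappa\iota}n}+C\iota\frac{\kappa^{3/2}\sqrt{\tau H}}n\le\frac{\epsilon}{8H}. \tag{5}$$

**Uniform control.** The set $\{V_w-V^*:\|w\|_\phi\le2H\}$ has an $n^{-3}$-net in the supremum norm of log-cardinality at most $CD\iota$. This follows from a volume bound in either $\mathbb R^d$ or $\mathbb R^{\mathcal S}$.

Apply Lemma 5 to each function $V$ in the net, with two families of vectors $y$:

- the vectors $\Sigma^{-1}x$ for $x\in\Phi$;
- a $1/2$-net of the unit sphere of $\|\cdot\|_\Sigma$, which has at most $5^d$ points.

Outside an event of probability $0.01$, all $V$ in the net satisfy
$$\|\Sigma^{-1}M(V)\|_\phi\le C\|V\|_\infty\sqrt{\kappa D\iota/n},\qquad\|M(V)\|_{\Sigma^{-1}}\le C\|V\|_\infty\sqrt{\kappa\iota/n}.$$
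By (4) and the assumed size of $n$, this gives $\|\hat\Sigma^{-1}M(V)\|_\phi\le\|V\|_\infty/(2H)$ on the net.

Every bounded $V$ satisfies the crude bound $\|\hat\Sigma^{-1}M(V)\|_\phi\le4\kappa\|V\|_\infty$. By linearity of $M$, for all $\|w\|_\phi\le2H$,
$$\|\hat\Sigma^{-1}M(V_w-V^*)\|_\phi\le\frac{\|w-w^*\|_\phi}{2H}+\frac5{n^2}. \tag{6}$$

**Iteration.** Combining (5), (6) and the contraction of $\mathcal T$ gives
$$\|\hat{\mathcal T}w-w^*\|_\phi\le\Big(1-\frac1{2H}\Big)\|w-w^*\|_\phi+\frac\epsilon{4H}.$$
By induction, all iterates stay within $H$ of $w^*$, so (6) continues to apply. After $k$ updates the error is at most $He^{-k/(2H)}+\epsilon/2$. ∎

## F Proof of Theorem 3

Take $p=1/4$, $N=1$ and $\vartheta=1/200$. Since $n\ge K\kappa$, we have $L\ge1$. For $|\theta|\le\vartheta$, put
$$p_\theta=\frac{1+\theta}4,\qquad z=p_\theta x+(1-p_\theta)y,\qquad u=z-1,\qquad F_0=(1-u)^{-L-1}.$$

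We first show that the attainable count laws contain a small affine family around $F_0$.

**Lemma 6.** Let $h(x,y)$ be a polynomial of degree at most one whose coefficients are real and at most $1/2000$ in absolute value. Then $F_0(1+uh)$ is the function $F$ of an admissible rule with parameter $\theta$.

*Proof.* Consider positive weights $w(j,k)$. Take the intensity to be $w(0,0)$. When a round moves the counts from $(j,k)$ to $(j',k')$, continue with probability $w(j',k')/w(j,k)$, provided these ratios are at most $1$.

The intensity of bursts that reach $(j,k)$ and then make another pull is the coefficient of $x^jy^k$ in
$$W=\sum_{j,k}w(j,k)\binom{j+k}jp_\theta^j(1-p_\theta)^kx^jy^k .$$
Write the final monomial of a burst, minus $1$, as a telescoping sum over its pulls. Taking expectations gives $\lambda(g-1)=uW$. We must therefore choose the weights so that
$$W=\frac{\log F_0}u+\frac{\log(1+uh)}u .$$

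Expanding $\log F_0=-(L+1)\log(2-z)$ shows that the first term is $\sum_{l\ge0}w_lz^l$, where
$$w_l=(L+1)\sum_{i>l}\frac{2^{-i}}i .$$
These numbers satisfy $w_{l+1}\le w_l/2$ and $w_l\ge4^{-l}$.

On the complex polydisc $|x|,|y|\le20$, we have $|uh|\le1/2$. The second term is analytic there and bounded by $2|h|\le1/10$. Its $x^jy^k$ coefficient is thus at most $20^{-(j+k)}/10$ in absolute value. Since $p_\theta$ and $1-p_\theta$ are at least $1/5$, the required weights satisfy
$$|w(j,k)-w_{j+k}|\le4^{-(j+k)}/10\le w_{j+k}/10 .$$
They are positive, the continuation probabilities are at most $11/18<2/3$, and $w(0,0)\in[L/2,2L]$. ∎

Now consider the generating function
$$\Psi_\theta=(1-Lu)(1-u)^{-L},$$
whose coefficients may be negative. Its derivative in $u$ is $-L(L-1)uF_0$. Hence
$$\Psi_\theta=F_0(1+uh_1),\qquad\partial_\theta\Psi_\theta=F_0\,uh_2,$$
where
$$h_1=Lu-L-1,\qquad h_2=-L(L-1)(x-y)/4 .$$
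The coefficients of $h_1$ and $h_2$ are bounded by $3L$ and $L^2$, respectively.

Define
$$G_\theta(t,s)=\big[F_0\,(1+u(th_1+sh_2))\big]^{\otimes K}.$$
By Lemma 6, this equals $F^{\otimes K}$ for an admissible rule whenever
$$|t|\le t_0:=\frac1{12000L},\qquad|s|\le s_0:=\frac1{4000L^2}.$$
It is a polynomial in $(t,s)$ of total degree at most $K$. The product rule gives
$$\Psi_\theta^{\otimes K}=G_\theta(1,0),\qquad\partial_\theta\Psi_\theta^{\otimes K}=\partial_sG_\theta(1,0).$$

For a real polynomial $P$ of degree at most $k$, the Chebyshev and Bernstein inequalities give
$$|P(1)|\le(2/t_0)^k\max_{|t|\le t_0}|P(t)|,\qquad|P'(0)|\le(k/s_0)\max_{|s|\le s_0}|P(s)| .$$
By the Hahn–Banach and Riesz theorems, these two functionals are represented by signed measures on the respective intervals, with the stated norm bounds.

Note that $\partial_sG_\theta(t,0)$ has degree at most $K-1$ in $t$. We therefore obtain signed measures $\mu_1,\mu_2$ on $[-t_0,t_0]\times[-s_0,s_0]$, independent of $\theta$, such that
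$$\Psi_\theta^{\otimes K}=\int G_\theta\,d\mu_1,\qquad\partial_\theta\Psi_\theta^{\otimes K}=\int G_\theta\,d\mu_2 .$$
Their total masses are $1$ and $0$, respectively, and
$$\|\mu_1\|\le(2/t_0)^K,\qquad\|\mu_2\|\le(K/s_0)(2/t_0)^{K-1}.$$

On rules indexed by $(\theta,t,s)$, define
$$\nu=(\mathrm{Dirac}_{\vartheta}-\mathrm{Dirac}_{-\vartheta})\otimes\mu_1-\mathrm{Leb}_{[-\vartheta,\vartheta]}\otimes\mu_2 .$$
The fundamental theorem of calculus gives $\int F^{\otimes K}d\nu=0$. Also $\int\theta\,d\nu=2\vartheta$ and $\|\nu\|\le(CL)^{K+1}$. After enlarging $C$, we may take $\beta=(CL)^{-K-1}$ in Lemma 3.

We have $L=72n/(K\kappa)$ and $m\asymp\kappa/K^4$. The factor $K^{4/(2K+2)}$ is bounded. So the assumed upper bound on $n$, with $c$ small enough, implies $m\ge8(CL)^{2K+2}$. It follows that $pm\ge2$ and $\Delta=1/4\ge40\vartheta$. Lemma 3 gives error at least $1/50$. ∎

## G Proof of Theorem 4

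Work on the event of Lemma 4. Consider one target update with $\|\bar w\|_\phi\le2H$. Number its shards $1,\dots,J$ chronologically, and put $\Gamma_j=I-A\hat\Sigma_j$. Since shard $1$ is processed last, the output satisfies
$$w-\mathcal T\bar w=-\Gamma_1\cdots\Gamma_J\,\mathcal T\bar w+\gamma\sum_{j=1}^J\Gamma_1\cdots\Gamma_{j-1}A\,M_j(V_{\bar w}). \tag{7}$$

Let $\Xi_0$ belong to the shard defining $A$. Then
$$\Sigma^{1/2}\Gamma_j\Sigma^{-1/2}=(I+\Xi_0)^{-1}(\Xi_0-\Xi_j),$$
which has norm at most $3\alpha\le1/2$. Also $\|\mathcal T\bar w\|_\Sigma\le\|\mathcal T\bar w\|_\phi\le2H$. The first term of (7) thus has $\|\cdot\|_\phi$-norm at most $2H\sqrt\kappa\,(3\alpha)^J$.

For $x\in\Phi$, the vector $y_j=(\Gamma_1\cdots\Gamma_{j-1}A)^\top x$ is determined before shard $j$ starts, as is $\bar w$. It satisfies $\|y_j\|_\Sigma\le2^{2-j}\sqrt\kappa$. Apply Lemma 5 with a union bound over all shards and all $x\in\Phi$. Outside an event of probability $0.01$, the second term of (7) has $\|\cdot\|_\phi$-norm at most $CH\sqrt{\kappa\iota/n_0}$ in every such update.

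The assumed size of $n$ makes each term at most $\epsilon/(4H)$. Hence
$$\|w-w^*\|_\phi\le\gamma\|\bar w-w^*\|_\phi+\frac\epsilon{2H}.$$
By induction, every target stays within $H$ of $w^*$, which justifies the assumption $\|\bar w\|_\phi\le2H$. The final error is at most $\gamma^TH+\epsilon/2\le\epsilon$. ∎

## H Proofs of Concentration Inequalities

*Proof of Lemma 4.* Split each shard into residue classes modulo $b=\lceil5\tau\iota\rceil$. By Assumption 2, each class can be coupled with independent stationary samples. The failure probabilities, summed over all classes and shards, total at most $3ne^{-b/\tau}$.

The matrices $\Sigma^{-1/2}\phi_t\phi_t^\top\Sigma^{-1/2}$ are positive semidefinite, have mean $I$, and have norm at most $\kappa$. By the matrix Chernoff bound (Tropp, 2012), an average of $k$ independent copies deviates from $I$ by more than $\alpha\le1$ with probability at most $2de^{-k\alpha^2/(3\kappa)}$.

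Each class has $k\ge n_0/(2b)$ elements. A union bound controls all classes, and $\Xi$ is a convex combination of their deviations. ∎

*Proof of Lemma 5.* Condition on the past and normalize so that $\|y\|_\Sigma=\|V\|_\infty=1$. Given the history through $a_t$, the variable $\xi_t(V)$ has mean zero and lies in an interval of length $2$. By Hoeffding's lemma,
$$\exp\Big(\lambda\sum_t(y^\top\phi_t)\xi_t(V)-\frac{\lambda^2}2\sum_t(y^\top\phi_t)^2\Big)$$
is a supermartingale for each real $\lambda$. When $\|\Xi\|\le1/2$, the quadratic sum is at most $3n_0/2$. Markov's inequality with $\lambda=\pm2\sqrt{u/(3n_0)}$ gives the claim. ∎
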